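\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\def\Enn{\mathbb{N}}
\def\Zee{\mathbb{Z}}
\DeclareMathOperator{\stc}{sc}
\newcommand{\act}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{State Complexity in Negative Bases and\\ a Factorial Lower Bound for Bi-infinite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallit, Shan, and Yang used base $(-k)$ to extend the theorem-prover {\tt Walnut} to bi-infinite words. We study how many states this costs, for automata that read the most significant digit first. Converting an $n$-state automaton from base $(-k)$ to base $k$ takes exactly $2n^3+(k-3)n^2$ states in the worst case, for $n\geq k\geq 2$, while the opposite conversion takes $2n^2+1$. Finding a bi-infinite version of a one-sided word can be far more expensive. For every odd $n\geq 5$ we construct a uniformly recurrent binary word with $n$ states in base $k$ such that \emph{every} bi-infinite word with the same factors needs at least $n!$ states in base $(-k)$. For recurrent words, $n^{n+o(n)}$ states always suffice. When the bi-infinite word must also extend the given one, we determine the worst case up to a polynomial factor.
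\end{abstract}

\section{Introduction}

The program {\tt Walnut} decides first-order statements about automatic sequences, and in practice its reach is limited by the size of the automata involved. Shallit, Shan, and Yang \cite{SSY} extended it from $\Enn$ to $\Zee$ by writing integers in base $(-k)$. Their paper passes between the two domains in two ways. First, the commands {\tt split} and {\tt rsplit} convert an automaton from base $(-k)$ to base $k$ and back. Second, they build small automata for bi-infinite versions of familiar words, such as the Thue-Morse word, and verify that these versions have the same factors as the originals. In this paper we ask how small the resulting automata can be made in general.

Here is an example of what can go wrong. Take the fixed point of the morphism
$$0\to 01,\qquad 1\to 22,\qquad 2\to 33,\qquad 3\to 44,\qquad 4\to 10,$$
and let $\bf x$ be the binary word marking the positions of the letter $0$. Then $\bf x$ is uniformly recurrent and is generated by $5$ states in base $2$. Uncountably many bi-infinite words have the same factors as $\bf x$, but none of them can be generated in base $(-2)$ with fewer than $120$ states. With $n$ letters in place of $5$, for odd $n\geq 5$, the bound becomes $n!$. This is our main result (Theorem~\ref{factorial}), and it holds in every base.

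The bound is close to optimal. Let $\lambda(n)$ be Landau's function, the largest order of a permutation of $n$ points. Every recurrent word with $n$ states in base $k$ extends to a bi-infinite word with the same factors and at most $4kn^{n+3}\lambda(n)$ states in base $(-k)$. For extensions this is tight up to a factor polynomial in $n$.

The conversion commands themselves have polynomial cost, but the two directions differ: {\tt rsplit} is quadratic and {\tt split} is cubic. We find both worst cases exactly (for $n\geq k$ in the case of {\tt split}). The smallest member of our extremal family for {\tt split} is Shevelev's sequence $\bf g$, the main example of \cite{SSY}.

The qualitative theory behind these questions is known. The equivalence of bases $k$ and $-k$ is in \cite[\S 5.3]{AS}. It is standard to obtain bi-infinite words as two-sided periodic points of a morphism, and Krawczyk \cite{Kr} characterized all the automatic points of an automatic subshift. Labb\'e and Lep\v{s}ov\'a \cite{LL} generate a two-sided periodic point with growing seed using just one extra state, in a numeration system tailored to that point. Our lower bound shows that nothing comparable is possible in the fixed base $-k$. The closest quantitative work is that of Zantema and Bosma \cite{ZB}, who proved the tight bound $n^2$ for shifting a sequence by one place, and of Moradi, Rampersad, and Shallit \cite{MRS} on linear subsequences. We borrow their device of using a window of the sequence of states as a new state. We know of no earlier lower bounds for the problems treated here.

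Section~\ref{two} fixes notation, and Section~\ref{three} treats the conversion commands. Section~\ref{four} proves the upper bound for extensions. The factorial lower bound is in Section~\ref{five}, and the sharper lower bound for extensions is in Section~\ref{six}. Section~\ref{seven} lists what remains open.

\section{Automata in base $k$ and base $(-k)$}
\label{two}

Fix $k\geq 2$, put $\kappa=k-1$, and let $\Sigma_k=\{0,\ldots,\kappa\}$. For $b\in\{k,-k\}$ and $w\in\Sigma_k^*$, let $[w]_b$ be the value of $w$ in base $b$, most significant digit first. A word $\bf x$, indexed by $\Enn$ if $b=k$ and by $\Zee$ if $b=-k$, is \emph{generated} by a DFAO (a complete deterministic finite automaton with output) if every input $w$ gives the output $x([w]_b)$. We write $\stc_b({\bf x})$ for the least number of states of such a DFAO, or $\infty$ if there is none.

We denote the state set by $Q$, the output map by $\tau$, and the state reached from $q$ on input $w$ by $q\cdot w$. The map $q\mapsto q\cdot w$ is written $\act{w}$, and such maps are composed from left to right. We always assume that the digit $0$ fixes the initial state, as it does in a minimal DFAO. Then all representations of an integer $m$ lead to the same state $u(m)$, and
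\begin{equation}
u(mb^{|w|}+[w]_b)=u(m)\cdot w. \label{basic}
\end{equation}

The \emph{residual} of $\bf x$ at $m$ is the function $w\mapsto x(mb^{|w|}+[w]_b)$. By the Myhill-Nerode theorem, $\stc_b({\bf x})$ is the number of distinct residuals. We say that the residual at $m$ \emph{determines} a quantity $F(m)$ if equal residuals force equal values of $F$. Two facts about a bi-infinite word $\bf y$ in base $(-k)$ will be used repeatedly.
\begin{itemize}
\item[(R1)] On words of length $j$, the residual at $m$ depends only on the values $y(m(-k)^j+t)$ with $|t|<k^j$.
\item[(R2)] Given $T$, for all sufficiently large $j$ (independently of $m$) the residual at $m$ determines the values $y(m(-k)^j+t)$ with $|t|\leq T$.
\end{itemize}
The first holds because $|[w]_{-k}|<k^{|w|}$. The second holds because every integer has a base-$(-k)$ representation of every sufficiently large length.

A one-sided word is \emph{recurrent} if each of its factors occurs infinitely often, and \emph{uniformly recurrent} if each factor does so with bounded gaps. A strongly connected base-$k$ DFAO generates a uniformly recurrent word, since the loop at the initial state makes the associated morphism primitive \cite[\S 10.9]{AS}.

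\section{The cost of base conversion}
\label{three}

\subsection{The split command}

The command {\tt split}, with the sign {\tt [+]}, takes a bi-infinite word $\bf y$ in base $(-k)$ and returns its restriction ${\bf y}^+$ to $\Enn$ in base $k$.

\begin{theorem}\label{split}
If $\stc_{-k}({\bf y})\leq n$, then $\stc_k({\bf y}^+)\leq 2n^3+(k-3)n^2$. For every $n\geq k$, equality holds for some binary word $\bf y$.
\end{theorem}

\begin{proof}
For $m\geq 0$ let $S(m)=(u(m),u(m+1),u(-m),u(-m-1))$. If $S(m)=(A,B,C,D)$, then \eqref{basic} gives
$$S(km+e)=\begin{cases}
(C\cdot 0,\ C\cdot 1,\ A\cdot 0,\ B\cdot\kappa), & \text{if } e=0;\\
(C\cdot e,\ C\cdot(e+1),\ B\cdot(k-e),\ B\cdot(\kappa-e)), & \text{if } 0<e<\kappa;\\
(C\cdot\kappa,\ D\cdot 0,\ B\cdot 1,\ B\cdot 0), & \text{if } e=\kappa.
\end{cases}$$
So the quadruples $S(m)$ are the states of a base-$k$ DFAO for ${\bf y}^+$. Let $T_e$ be the set of values of the right-hand side as $A,B,C,D$ range over $Q$, where we may assume $|Q|=n$. Every $S(m)$ lies in some $T_e$.

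For $0<e<\kappa$ we have $|T_e|\leq n^2$. If $\act{0}$ or $\act{\kappa}$ is not a permutation, then $T_0$ and $T_\kappa$ each have at most $n^2(n-1)$ elements. Otherwise each has $n^3$ elements, and they share exactly the $n^2$ quadruples $(C\cdot0,C\cdot1,B\cdot1,B\cdot0)$. In both cases $|T_0\cup T_\kappa|\leq 2n^3-n^2$, and the upper bound follows.

Now let $n\geq k$. The sums of the $\kappa$-element subsets of $\{0,\ldots,n-1\}$ fill an interval of $\kappa(n-\kappa)+1\geq n$ integers. So there are distinct residues $\rho_1,\ldots,\rho_\kappa$ modulo $n$ with sum $1$. Put $s_e=\rho_1+\cdots+\rho_e$, so that $s_0=0$ and $s_\kappa=1$. Take $Q=\Zee/n\Zee$, with initial state $0$ and transitions
$$q\cdot e=s_e-q.$$
The output is $0$ at the state $0$ and $1$ elsewhere. A two-digit word $ef$ adds $s_f-s_e$ to the state. Applying \eqref{basic} to the words $00$, $01$, $1\kappa$, $0\kappa$, $11$, $\kappa0$, we get
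\begin{align*}
u(k^2m)&=u(m), & u(k^2m+1)&=u(m)+s_1, & u(k^2m-1)&=u(m)+1-s_1,\\
u(k^2m+\kappa)&=u(m)+1, & u(k^2m-\kappa)&=u(m), & u(k^2m-k\kappa)&=u(m)-1.
\end{align*}

\emph{Reachability.} Replacing $m\geq1$ by $k^2m+\kappa$ or by $k^2m-\kappa$ adds $(1,0)$ or $(0,1)$, respectively, to the pair $(u(m),u(-m))$. So this pair takes every value $(A,C)$ with $m\geq 1$. The first three entries of $S(k^2m)$ and $S(k^2m-1)$ are then
$$(A,\ A+s_1,\ C)\qquad\text{and}\qquad(A+1-s_1,\ A,\ C+s_1).$$
The sums $2A+s_1$ and $2A+1-s_1$ of the first two entries together cover all residues, and the third entry is arbitrary. Moreover, replacing $m$ by $k^2m+\kappa$ adds $(1,-1,0)$ to the first three entries of $S(m)$. Hence these entries take all $n^3$ values, and all of $T_e$ is reachable for $e<\kappa$. The last three entries take all $n^3$ values on $T_0$, so all of $T_\kappa$ is reachable too.

\emph{Counting.} For $e<\kappa$, the second entry minus the first equals $\rho_{e+1}$ on $T_e$. For $e>0$, the third entry minus the fourth equals $\rho_{k-e}$. So $T_0$ and $T_\kappa$ are the only two of the sets that meet, and there are exactly $2n^3-n^2+(k-2)n^2$ reachable states.

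\emph{Distinguishability.} The base-$k$ residual at $m$ lists the values of $\bf y$ on each interval $[mk^j,(m+1)k^j)$. Let $v=(0\kappa)^t$, and note that $[v]_{-k}\geq0>[11v]_{-k}$. Hence the residual determines $\bf y$ at
$$mk^{2t}+[v]_{-k},\quad (m+1)k^{2t+2}+[11v]_{-k},\quad mk^{2t+1}+[0v]_{-k},\quad (m+1)k^{2t+3}+[011v]_{-k}.$$
If $S(m)=(A,B,C,D)$, the states at these four positions are $t+A$, $t+B$, $t-C$, and $t-D$. Their outputs for $0\leq t<n$ determine $S(m)$.
\end{proof}

For $k=2$ the extremal automaton computes the alternating sum of the negabinary digits modulo $n$. For $k=n=2$ it generates Shevelev's sequence $\bf g$, whose restriction to $\Enn$ therefore needs $12$ states, the most possible.

\subsection{The reverse-split command}

The command {\tt rsplit}, with the sign {\tt [+]}, takes a one-sided word $\bf x$ in base $k$ and returns, in base $(-k)$, the word ${\bf x}^\circ$ that agrees with $\bf x$ on $\Enn$ and is $0$ elsewhere. Its analysis is close to that of the shift in \cite{ZB}.

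\begin{theorem}\label{rsplit}
If $\stc_k({\bf x})\leq n$, then $\stc_{-k}({\bf x}^\circ)\leq 2n^2+1$. For every $n\geq2$, equality holds for some binary word $\bf x$.
\end{theorem}

\begin{proof}
Let $m\geq1$. By (R1), the residual at $m$ vanishes on words of odd length, and the residual at $-m$ vanishes on words of even length. On the remaining words, each depends only on $(u(m-1),u(m))$. Adding the residual at $0$ gives the upper bound.

For equality, let $u(m)$ count the digits $\kappa$ of $m$ modulo $n$, and output $1$ exactly at the state $0$. For $m=[\kappa^{i+1}0^\ell]_k$ we have $(u(m-1),u(m))=(i+\ell,i+1)$, so all pairs occur. For $j\geq n$ and $0\leq s<n$, the states at $mk^j-k^s$ and $mk^j+k^s-1$ are $u(m-1)+j-s$ and $u(m)+s$. By (R2), the residual at $\pm m$ therefore determines the pair, and is nonzero on lengths of exactly one parity. The residual at $0$ is nonzero on both parities. So there are $2n^2+1$ residuals.
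\end{proof}

\subsection{Several inputs}

Both commands also apply to automata that read $d$ integers in parallel, with $\Enn^d$ and $\Zee^d$ in place of $\Enn$ and $\Zee$. We take all signs to be {\tt [+]}.

\begin{theorem}
For fixed $k$ and $d$, the worst-case number of states needed to convert an $n$-state DFAO with $d$ inputs is $\Theta(n^{2^d+1})$ for {\tt split} and $\Theta(n^{2^d})$ for {\tt rsplit}. The lower bounds hold with binary outputs.
\end{theorem}

\begin{proof}
Let $\varepsilon$ range over $\{0,1\}^d$. For {\tt split}, use the states $S(m)=(u(m+\varepsilon),u(-m-\varepsilon))_\varepsilon$. Let $e\in\Sigma_k^d$. Deleting the last base-$(-k)$ digit of $km_i+e_i+\varepsilon_i$ leaves $-m_i$, unless $e_i=\kappa$ and $\varepsilon_i=1$, when it leaves $-m_i-1$. Doing the same to $-km_i-e_i-\varepsilon_i$ leaves $m_i+1$, unless $e_i=\varepsilon_i=0$, when it leaves $m_i$. So if $e$ has $a$ entries equal to $\kappa$ and $b$ entries equal to $0$, then $S(km+e)$ depends on only $2^a+2^b\leq2^d+1$ entries of $S(m)$. This gives at most $k^dn^{2^d+1}$ states.

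For {\tt rsplit}, the residual at $m$ depends only on the signs of the entries of $m$ and on the states at those points $\pm m-\varepsilon$ that lie in $\Enn^d$. There are at most $2^d$ such points, so $3^dn^{2^d}$ states suffice.

For the lower bounds, take $N$ large and choose distinct primes $p_\varepsilon$ and $p_*$ in $[N,2N]$. For $t\geq1$ let $m_t=[(0\kappa)^t]_k$. We need the following representations.
\begin{center}
\begin{tabular}{c|c|c}
number & base $k$ & base $(-k)$\\ \hline
$m_t$ & $(0\kappa)^t$ & $(0\kappa)^t$\\
$m_t+1$ & $(0\kappa)^{t-1}10$ & $1(\kappa0)^t$\\
$km_t$ & $(0\kappa)^t0$ & $(11)^t0$\\
$k^{2t}$ & $1\,0^{2t}$ & $1\,0^{2t}$\\
$k^{2t}-1$ & $\kappa^{2t}$ & $1\,0^{2t-2}1\kappa$
\end{tabular}
\end{center}
With ${\bf 1}=(1,\ldots,1)$, consider the characteristic functions of
$$Y=\bigcup_\varepsilon\{m_t{\bf 1}+\varepsilon: p_\varepsilon\mid t\}\ \cup\ \{km_t{\bf 1}:p_*\mid t\},\qquad
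X=\bigcup_\varepsilon\{k^{2t}{\bf 1}-\varepsilon:p_\varepsilon\mid t\}.$$
Write $Y$ in base $(-k)$ and $X$ in base $k$, without leading zeros. Each part of either union becomes a language $\{vw^{t-1}v':p\mid t\}$, where $v,w,v'$ do not depend on $N$. Within each union the infinite words $vw^\omega$ are distinct. So after a bounded number of digits at most one part remains possible, and $O(N)$ states suffice.

On the other hand, the base-$k$ residual of $Y$ at $m_t{\bf 1}$ determines, for all $s\geq1$, which of the points $m_{t+s}{\bf 1}+\varepsilon$ and $km_{t+s}{\bf 1}$ lie in $Y$. It thus determines $t$ modulo all $2^d+1$ primes. In the same way, the base-$(-k)$ residual of $X$ at $k^{2t}{\bf 1}$ determines $t$ modulo all $2^d$ primes $p_\varepsilon$.
\end{proof}

\section{Bi-infinite extensions}
\label{four}

An \emph{extension} of a one-sided word $\bf x$ is a bi-infinite word that agrees with $\bf x$ on $\Enn$ and has the same finite factors as $\bf x$. The words ${\bf t}'$ and ${\bf t}''$ of \cite{SSY} are extensions of the Thue-Morse word.

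A word has an extension if and only if it is recurrent. Indeed, if $\bf y$ is an extension, then each factor ${\bf y}[-j..j]$ occurs in $\bf x$, so every prefix of $\bf x$ occurs arbitrarily far to the right. Conversely, if every prefix does so, then a limit of suitable shifts of $\bf x$ is an extension.

To describe the extensions we need a form of recognizability, in the spirit of Moss\'e's theorem \cite{Mo}. We include a proof, since we allow arbitrary outputs and do not assume primitivity. Let $\Zee_k=\varprojlim\Zee/k^r\Zee$ be the group of $k$-adic integers, which is torsion-free.

\begin{lemma}\label{rigid}
Let $\bf x$ be $k$-automatic and not ultimately periodic. For every $r$, some prefix of $\bf x$ occurs only at positions divisible by $k^r$.
\end{lemma}

\begin{proof}
Let $G_r$ be the set of residues $\alpha$ modulo $k^r$ such that every prefix of $\bf x$ occurs at some position congruent to $\alpha$. An occurrence of a prefix lies inside a longer prefix, so $G_r$ is closed under addition and is a group. By the pigeonhole principle, reduction maps $G_{r+1}$ onto $G_r$.

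Take an $n$-state DFAO for $\bf x$, and choose $t$ so that every pair $(u(m),u(m+1))$ already occurs with $m+1<k^t$. Let $r\geq t$, and let $P$ be the prefix of $\bf x$ of length $k^r$. By \eqref{basic}, $P$ contains every factor of $\bf x$ of length $k^{r-t}$. There are more than $k^{r-t}$ such factors, by the Morse-Hedlund theorem \cite[\S 10.2]{AS}. So every period of $P$ exceeds $k^{r-t}$.

Each element of $G_r$, taken in $[0,k^r)$, is the offset of an occurrence of $P$ in some word ${\bf x}[mk^r..(m+2)k^r-1]$. There are at most $n^2$ such words, and two offsets in the same word differ by a period of $P$. Hence $|G_r|\leq n^2k^t$. The inverse limit of the $G_r$ is therefore a finite subgroup of $\Zee_k$, and so is trivial. Thus $G_r=\{0\}$ for all $r$. Each nonzero residue is then excluded by some prefix, and we take the longest of these prefixes.
\end{proof}

\begin{lemma}\label{shape}
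Let $\bf y$ be an extension of a word $\bf x$ generated by a base-$k$ DFAO. There are states $b_0,b_1,\ldots$ with $b_i=b_{i+1}\cdot\kappa$ such that
$$y(-k^i+[w]_k)=\tau(b_i\cdot w)\qquad\text{for all } i\geq 0 \text{ and } w\in\Sigma_k^i.$$
\end{lemma}

\begin{proof}
We first find integers $N_j\geq j$ that tend to $0$ in $\Zee_k$ and satisfy $y(m)=x(N_j+m)$ for $|m|\leq j$. If $\bf x$ is not ultimately periodic, let $N_j$ be the center of an occurrence of ${\bf y}[-j..j]$ in $\bf x$ and apply Lemma~\ref{rigid}. Otherwise $\bf x$, being recurrent, is purely periodic with some period $P$. Then $\bf y$ also has period $P$, and we take $N_j=Pk^j$.

Pass to a subsequence along which $u(N_j/k^i-1)$ is eventually constant for each $i$, and call this constant $b_i$. Both assertions follow from \eqref{basic}.
\end{proof}

Each $b_i$ lies in the image of every power of $\act{\kappa}$. So the sequence $(b_i)$ runs backwards around a cycle of $\act{\kappa}$, and it is determined by $b_0$. For a negative integer $m=-k^i+[w]_k$ with $|w|=i$, put
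\begin{equation}
U_r(m)=b_{i+r}\cdot w, \qquad\text{so that}\qquad y(mk^r+[v]_k)=\tau(U_r(m)\cdot v)\quad(v\in\Sigma_k^r). \label{U}
\end{equation}
The state $U_r(m)$ does not depend on the choice of $i$.

\begin{theorem}\label{upper}
Let $\bf x$ be recurrent, with $\stc_k({\bf x})\leq n$. Then $\bf x$ has at least one and at most $n$ extensions, and each extension $\bf y$ satisfies
$$\stc_{-k}({\bf y})\leq 4k\,n^{n+3}\lambda(n).$$
\end{theorem}

\begin{proof}
Only the inequality remains to be proved. Let $p$ be the length of the cycle containing the $b_i$, and let $U(m)=(U_r(m))_{0\leq r<p}$. Let $m\geq1$. By (R1) and \eqref{U}, the residual at $\pm m$ depends only on the sign and on the two pairs
$$(u(m-1),u(m))\qquad\text{and}\qquad(U(-m-1),U(-m)).$$
To count the values of the second pair, write
$$-m-1=-k^i+[w\,e\,\kappa^\ell]_k,\qquad -m=-k^i+[w\,(e+1)\,0^\ell]_k,$$
where both words have length $i$ and $e<\kappa$. The pair depends only on the tuple $(b_{i+r}\cdot w)_r\in Q^p$, the digit $e$, and the maps $\act{\kappa^\ell}$ and $\act{0^\ell}$.

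For $\ell\geq n$ both maps are periodic in $\ell$. The first has period at most $n^{n-p+1}$, since $\act{\kappa}$ has at most $n-p+1$ cycles. The second has period at most $\lambda(n)$. So there are at most $2n^{n-p+1}\lambda(n)$ pairs of maps, and the number of residuals is at most
$$1+2\cdot n^2\cdot n^p\cdot\kappa\cdot 2n^{n-p+1}\lambda(n)\leq4k\,n^{n+3}\lambda(n).$$
\end{proof}

\section{A factorial lower bound}
\label{five}

For many applications, such as pattern avoidance, any bi-infinite word with the same factors as $\bf x$ serves as well as an extension. There are usually infinitely many automatic words to choose from, so one might hope that one of them is small. In this section we show that all of them can be large.

Let $n\geq5$ be odd. Take $Q=\Zee/n\Zee$ with initial state $0$, and output $1$ at the state $0$ and $0$ elsewhere. Let the digit $0$ act as $\beta$, and let every other digit act as $\gamma$, where
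$$\beta=(1\ 2\ \cdots\ n-1),\qquad \gamma=(0\ 1\ \cdots\ n-1).$$
This DFAO generates a uniformly recurrent binary word ${\bf x}_n$ in base $k$. It has the following properties.
\begin{itemize}
\item[(P1)] For all large $L$, every permutation of $Q$ equals $\act{w}$ for some $w$ of length $L$. Indeed, $\beta=\gamma\,(0\ 1)$, so $\beta$ and $\gamma$ generate the symmetric group $S_n$, and there are words of the coprime lengths $n-1$ and $n$ that act as the identity.
\item[(P2)] The permutations $\beta$ and $\gamma$ are not conjugate and do not commute.
\item[(P3)] If $q\cdot w=q$ and $|w|<n-1$, then $w$ consists of zeros. Indeed, a closed walk that does not stay on the loop at $0$ visits all of $1,\ldots,n-1$.
\item[(P4)] A state $q$ is determined by the outputs $\tau(q\cdot v)$ with $|v|=n$. Indeed, the output for $v=\kappa^s0^{n-s}$ is $1$ exactly when $q+s=0$.
\end{itemize}

\begin{theorem}\label{factorial}
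Let $k\geq2$, and let $n\geq5$ be odd. Every bi-infinite word $\bf y$ with the same factors as ${\bf x}_n$ satisfies $\stc_{-k}({\bf y})\geq n!$.
\end{theorem}

The idea is that an automaton for $\bf y$ does not know how many digits remain, and must remember one state of the original automaton for each possibility. Property (P3) prevents nearby possibilities from coinciding, and a group-theoretic argument shows that the remembered states vary almost independently.

\begin{proof}
Choose $N_i\geq i$ with $y(m)=x_n(N_i+m)$ for $|m|\leq i$. After passing to a subsequence, $N_i$ converges in $\Zee_k$ to some $\sum_j\alpha_jk^j$ with $\alpha_j\in\Sigma_k$, and the limits
$$z_j(m)=\lim_{i\to\infty}u(\lfloor N_i/k^j\rfloor+m)\qquad(j\geq0,\ m\in\Zee)$$
all exist. Then $y(m)=\tau(z_0(m))$. Let $V_{j,L}$ be the word $\alpha_{j+L-1}\cdots\alpha_j$. By \eqref{basic},
\begin{equation}
z_j(k^Lm+[v]_k-[V_{j,L}]_k)=z_{j+L}(m)\cdot v\qquad(v\in\Sigma_k^L). \label{levels}
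\end{equation}

\medskip\noindent\emph{Step 1: what a residual determines.}
For $j\geq n$ and $|v|=n$, Eq.~\eqref{levels} gives
$$y\bigl(m(-k)^j+[v]_k-[V_{0,n}]_k\bigr)=\tau\bigl(z_j((-1)^jm)\cdot V_{n,j-n}\,v\bigr).$$
Here $|[v]_k-[V_{0,n}]_k|<k^n$, and $\act{V_{n,j-n}}$ is a permutation. By (R2) and (P4), the residual at $m$ determines $z_j((-1)^jm)$ for all large $j$. It is therefore enough to find finite sets $J$, with $\min J$ arbitrarily large, such that
$$Z_J(m)=\bigl(z_j((-1)^jm)\bigr)_{j\in J}$$
takes at least $n!$ values as $m$ ranges over $\Zee$.

\medskip\noindent\emph{Step 2: the digits $\alpha_j$ are eventually all $0$ or eventually all $\kappa$.}
Put $s=-1$ in the first case and $s=0$ in the second, and let $b_j=z_j(s)$. For large $j$, Eq.~\eqref{levels} becomes
$$z_j(s+1-k^L+[v]_k)=b_{j+L}\cdot v\qquad(v\in\Sigma_k^L).$$
Taking $v=\kappa$ shows that $b_j=b_{j+1}+1$. Let $J$ consist of $n$ consecutive large even numbers. Since $n$ is odd, the states $b_{j+L}$ with $j\in J$ exhaust $Q$. So $Z_J(s+1-k^L+[v]_k)$ determines $\act{v}$, and by (P1) it takes $n!$ values.

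\medskip\noindent\emph{Step 3: a group, in the remaining case.}
From now on, none of the $k$-adic numbers $\xi_j=\sum_i\alpha_{j+i}k^i$ is an ordinary integer. So adding an integer $m$ to $\xi_j$ changes only finitely many digits. For large $L$ there is thus a word $V'$ of length $L$ with $[V']_k=[V_{j,L}]_k+m$, and the permutation
$$g_j(m)=\act{V_{j,L}}^{-1}\act{V'}$$
does not depend on $L$. By \eqref{levels}, it sends $z_j(0)$ to $z_j(m)$. By (P1), $g_j$ maps $\Zee$ onto $S_n$. Splitting off the last $L$ digits in the definition gives
\begin{align}
g_j(k^Lm')&=\act{V_{j,L}}^{-1}\,g_{j+L}(m')\,\act{V_{j,L}}, \label{conj}\\
g_j(k^Lm'+m)&=g_j(k^Lm')\,g_j(m). \label{mult}
\end{align}
Both identities hold for all $m'$, the first for all $L$, and the second for all $L$ that are large in terms of $j$ and $m$.

Put $h_j(m)=g_j((-1)^jm)$. The finite sets
$$H_L=\{(h_j(m))_{0\leq j\leq n-2}: k^L\mid m\}$$
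decrease with $L$, so they are constant from some $L_0$ on. Every element of $H_{L_0}$ is then realized by a multiple of an arbitrarily high power of $k$. By \eqref{mult}, $H_{L_0}$ is closed under multiplication, and so it is a group.

Fix any even $L\geq L_0$ and let $J=\{L,\ldots,L+n-2\}$. By \eqref{conj}, the set
$$H=\{h(m):m\in\Zee\},\qquad h(m)=(h_j(m))_{j\in J},$$
is a conjugate of $H_L$. Thus $H$ is a subgroup of $S_n^J$ that projects onto each factor, and the values of $Z_J$ form the $H$-orbit of $(z_j(0))_{j\in J}$.

\medskip\noindent\emph{Step 4: separating two coordinates.}
Call $j,j'\in J$ \emph{equivalent} if they have the same parity and $\xi_j=\xi_{j'}$. In that case $h_j=h_{j'}$. We claim that if $j$ and $j'$ are not equivalent, then some element of $H$ is trivial in coordinate $j'$ but not in coordinate $j$.

For even $j$, put $\omega_j=\xi_j$ and $\act{v}_j=\act{v}$. For odd $j$, put $\omega_j=-1-\xi_j$ and $\act{v}_j=\act{\overline v}$, where the bar replaces each digit $e$ by $\kappa-e$. For odd $j$ we have $\xi_j-m=-1-(\omega_j+m)$, and the digits of this number are the complements of those of $\omega_j+m$. Consequently, for either parity, if $\omega_j+m$ and $\omega_j+m'$ agree except in final blocks of digits $v$ and $v'$ of equal length, then
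\begin{equation}
h_j(m)^{-1}h_j(m')=\act{v}_j^{-1}\act{v'}_j. \label{local}
\end{equation}

Suppose first that $\omega_j\neq\omega_{j'}$. Choose integers $m_\ell$ such that $\omega_j+m_\ell$ ends in $0\kappa^\ell$. Then $\omega_{j'}+m_\ell$ converges to $\omega_{j'}-\omega_j-1\neq-1$. So for all large $\ell$ it ends in one fixed word $e\kappa^i$ with $e\neq\kappa$. Consider
$$D_\ell=h(m_\ell)^{-1}h(m_\ell+1)\in H.$$
By \eqref{local}, coordinate $j'$ of $D_\ell$ is the same for all large $\ell$. Coordinate $j$ is $\eta_\ell=\act{0\kappa^\ell}_j^{-1}\act{1\,0^\ell}_j$, which satisfies $\eta_{\ell+1}=\act{\kappa}_j^{-1}\eta_\ell\act{0}_j$. If $\eta_{\ell+1}=\eta_\ell$, then $\beta$ and $\gamma$ would be conjugate, contrary to (P2). So $D_\ell^{-1}D_{\ell+1}$ is the required element.

Suppose next that $\omega_j=\omega_{j'}$, so that $j$ and $j'$ have opposite parity. Write $\{e,f\}=\{0,\kappa\}$ with $\act{e}_{j'}=\gamma$. Then $\act{e}_j=\beta$ and $\act{f}_j=\gamma$. Choose $m,m'$ so that $\omega_j+m$ and $\omega_j+m'$ agree except in the final blocks $e^nf$ and $fe^n$. In coordinate $j'$ these blocks act in the same way, since $\gamma^n=1$. In coordinate $j$ they act as $\beta\gamma$ and $\gamma\beta$, since $\beta^n=\beta$. By (P2) and \eqref{local}, $h(m)^{-1}h(m')$ is the required element. This proves the claim.

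\medskip\noindent\emph{Step 5: counting.}
We use a standard argument about products of simple groups, which goes back to P.~Hall \cite{Ha}. Fix $j\in J$. For each $j'$ not equivalent to $j$, let $K_{j'}$ be the kernel of the projection of $H$ to coordinate $j'$. By Step 4, its image in coordinate $j$ is a nontrivial normal subgroup of $S_n$. Since $n\geq5$, this image contains the alternating group $A_n$. If two normal subgroups of $H$ have images containing $A_n$, then so does their intersection, because the intersection contains their commutator subgroup and $[A_n,A_n]=A_n$. Intersecting all the $K_{j'}$, we conclude that for each equivalence class $C$ and each $\pi\in A_n$, the group $H$ contains the element equal to $\pi$ on $C$ and trivial elsewhere.

Within a class, the states $z_j(0)$ are distinct. For suppose $j<j'$ are equivalent and $z_j(0)=z_{j'}(0)$. By \eqref{levels}, the word $V_{j,j'-j}$ fixes this state. Its length is at most $n-2$, so by (P3) it consists of zeros. But $\xi_j=\xi_{j'}$ says that the digits of $\xi_j$ repeat this word forever. Hence $\xi_j=0$, a contradiction.

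Each class has at most $(n-1)/2\leq n-2$ elements, and $A_n$ is $(n-2)$-transitive. The class sizes add up to $n-1$. So the number of values of $Z_J$ is at least
$$\prod_C n(n-1)\cdots(n-|C|+1)\ \geq\ n(n-1)\cdots2\ =\ n!.$$
Since $L$ may be taken arbitrarily large, Step 1 finishes the proof.
\end{proof}

\section{A sharper bound for extensions}
\label{six}

We now show that both the factor $n^n$ and the factor $\lambda(n)$ in Theorem~\ref{upper} are needed. To get beyond $n!$ we replace the symmetric group by a large monoid of maps, as Krawetz, Lawrence, and Shallit \cite{KLS} did for the root of a regular language.

\begin{theorem}\label{landau}
Let $k\geq2$, and let $n\geq5$ be odd. There is a uniformly recurrent binary word $\bf x$ with $\stc_k({\bf x})\leq n$ such that every extension $\bf y$ of $\bf x$ satisfies
$$\stc_{-k}({\bf y})\geq\tfrac14\,n^{n-5}\lambda(n).$$
\end{theorem}

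\begin{proof}
The number $\lambda(n)$ is a product of powers of distinct primes, and these powers have sum at most $n$. Discard the power of $2$ and the largest odd prime power, if present. The remaining ones, $c_1,\ldots,c_t$, have sum at most $n-5$ and odd product $\Lambda\geq\lambda(n)/n^2$.

Let $Q=\Zee/n\Zee$ and $I=Q\setminus\{1\}$. Let $\theta:Q\to I$ send $1$ to $2$ and fix all other states. Let $\pi$ be a permutation of $I$ that fixes $0$, exchanges $2$ and $3$, has cycles $C_1,\ldots,C_t$ of lengths $c_1,\ldots,c_t$, and fixes everything else. The digit $\kappa$ acts as $\gamma:q\mapsto q+1$, and every other digit acts as $\theta\pi$. The initial state is $0$, and it is the only state with output $1$. The resulting word $\bf x$ is uniformly recurrent. Since $q\cdot0=0$ exactly when $q=0$, property (P4) holds here too.

The word $E=0^{2\Lambda}$ acts as $\theta$. On $I$, the word $0^\Lambda$ acts as the transposition $(2\ 3)$, the word $\kappa E$ as the cycle $(0\ 2\ 3\ \cdots\ n-1)$, and the word $\kappa\kappa E$ as a map with image $I\setminus\{3\}$. The first two generate all permutations of $I$. It is classical that these, together with one map whose image misses exactly one point, generate all maps $I\to I$. So for every $\varphi:I\to I$ there is a word $W_\varphi$ that acts on $Q$ as $\theta\varphi$.

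Call $\varphi$ \emph{good} if the image of $\act{W_\varphi\kappa E}$ meets every $C_j$. Since $\kappa E$ permutes $I$, a uniformly random $\varphi$ fails to be good with probability at most
$$\sum_j\Bigl(1-\frac{c_j}{n-1}\Bigr)^{n-1}\leq \exp(-3)+\exp(-5)+\exp(-7)+\cdots<\frac1{10}.$$
For good $\varphi$ and $1\leq\ell\leq\Lambda$, put $i=|W_\varphi|+1+\ell$ and
$$m=-k^i+[W_\varphi\,\kappa\,0^\ell]_k,\qquad\text{so that}\qquad m-1=-k^i+[W_\varphi\,(\kappa-1)\,\kappa^\ell]_k.$$
There is a family of at least $\frac9{10}(n-1)^{n-1}\Lambda/n^2$ pairs $(\varphi,\ell)$ on which both $i$ and $\ell$ are constant modulo $n$. We show that, within this family, the residual of an extension $\bf y$ at $m$ determines $(\varphi,\ell)$.

Take the states $b_0,b_1,\ldots$ from Lemma~\ref{shape}, and let $r$ run through a fixed set of $n$ consecutive large even numbers. Since $n$ is odd, $b_{i+r}=b_0-i-r$ runs through $Q$, in the same order for all pairs in the family. By (R2), the residual at $m$ determines $\bf y$ at the positions
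$$mk^r-k^s=(m-1)k^r+[\kappa^{r-s}0^s]_k\quad(0\leq s<n),\qquad mk^r+[v]_k\quad(v\in\Sigma_k^n).$$
By \eqref{U}, the value at the first position is $1$ exactly when $U_r(m-1)+r-s=0$. So we recover
$$U_r(m-1)=b_{i+r}\cdot W_\varphi(\kappa-1)\kappa^\ell$$
for each $r$. This gives the map $\theta\varphi\pi\gamma^\ell$, and hence $\varphi$. By \eqref{U} and (P4), the values at the positions of the second kind determine
$$U_r(m)\cdot0^{r-n}=\pi^{\ell+r-n}(b_{i+r}\cdot W_\varphi\kappa E).$$
As $\varphi$ is known and good, this gives $\ell$ modulo each $c_j$, and hence $\ell$.

Finally, $(n-1)^{n-1}\geq n^{n-1}/3$, so the family has at least $\frac3{10}n^{n-5}\lambda(n)$ members.
\end{proof}

\begin{corollary}
Fix $k\geq2$, and consider the worst case over all recurrent words $\bf x$ with $\stc_k({\bf x})\leq n$, as $n\to\infty$.
\begin{itemize}
\item[(a)] The smallest base-$(-k)$ DFAO for a bi-infinite word with the same factors as $\bf x$ has $n^{(1+o(1))n}$ states.
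\item[(b)] The smallest base-$(-k)$ DFAO for an extension of $\bf x$ has
$$n^{n+O(1)}\lambda(n)=n^n\exp\bigl((1+o(1))\sqrt{n\log n}\bigr)$$
states.
\end{itemize}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{upper}, \ref{factorial}, and~\ref{landau}. For even $n$, use the examples with $n-1$ states and the inequality $\lambda(n)\leq n\lambda(n-1)$. The last expression follows from Landau's theorem that $\log\lambda(n)\sim\sqrt{n\log n}$ \cite{La}.
\end{proof}

\section{Final remarks}
\label{seven}

Using a sign bit instead of a negative base does not remove the superexponential growth. Suppose the two halves $(y(m))_{m\geq0}$ and $(y(-1-m))_{m\geq0}$ each have at most $N$ states in base $k$. The argument for the upper bound in Theorem~\ref{rsplit}, applied to both halves, gives $\stc_{-k}({\bf y})\leq2N^4+1$. So every word $\bf y$ in Theorem~\ref{factorial} has $N\geq((n!-1)/2)^{1/4}$.

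Two questions remain open. For bi-infinite words that need only have the same factors, our bounds $n!$ and $n^{n+O(1)}\lambda(n)$ differ by a factor $\exp(n+o(n))$, and we do not know which is nearer the truth. Also, all our results concern integer bases read with the most significant digit first. We have not determined the corresponding bounds for the other reading direction, or for the negaFibonacci system used in \cite{SSY}.

\begin{thebibliography}{10}

\bibitem{AS}
J.-P. Allouche and J.~Shallit.
\newblock {\em Automatic Sequences: Theory, Applications, Generalizations}.
\newblock Cambridge University Press, 2003.

\bibitem{Ha}
P.~Hall.
\newblock The Eulerian functions of a group.
\newblock {\em Quart. J. Math.} {\bf 7} (1936), 134--151.

\bibitem{Kr}
E.~Krawczyk.
\newblock Quasi-fixed points of substitutive systems.
\newblock Preprint, arXiv:2412.01974, 2024.

\bibitem{KLS}
B.~Krawetz, J.~Lawrence, and J.~Shallit.
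\newblock State complexity and the monoid of transformations of a finite set.
\newblock Preprint, arXiv:math/0306416, 2003.

\bibitem{LL}
S.~Labb\'e and J.~Lep\v{s}ov\'a.
\newblock Dumont-Thomas complement numeration systems for $\mathbb{Z}$.
\newblock Preprint, arXiv:2302.14481, 2023.

\bibitem{La}
E.~Landau.
\newblock \"Uber die Maximalordnung der Permutationen gegebenen Grades.
\newblock {\em Arch. Math. Phys.} (3) {\bf 5} (1903), 92--103.

\bibitem{MRS}
D.~Moradi, N.~Rampersad, and J.~Shallit.
\newblock Complexity of linear subsequences of $k$-automatic sequences.
\newblock Preprint, arXiv:2512.10017, 2025.

\bibitem{Mo}
B.~Moss\'e.
\newblock Puissances de mots et reconnaissabilit\'e des points fixes d'une substitution.
\newblock {\em Theoret. Comput. Sci.} {\bf 99} (1992), 327--334.

\bibitem{SSY}
J.~Shallit, S.~L. Shan, and K.~H. Yang.
\newblock Automatic sequences in negative bases and proofs of some conjectures of Shevelev.
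\newblock Preprint, arXiv:2208.06025, 2022.

\bibitem{ZB}
H.~Zantema and W.~Bosma.
\newblock Complexity of automatic sequences.
\newblock {\em Inform. and Comput.} {\bf 288} (2022), 104710.

\end{thebibliography}
\end{document}
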